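\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\one{\mathbf{1}}
\def\cA{\mathcal{A}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\ff{\mathfrak{f}}
\def\fg{\mathfrak{g}}
\def\fn{\mathfrak{n}}
\def\fsl{\mathfrak{sl}_2}

\begin{document}

\title{Explicit estimators are generically inefficient in modified Cox regression with current status data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the modified current status model, a lifetime that ends before a random inspection time is reported exactly with probability $p$. Under proportional hazards, the parameters of this model have explicit estimators. We determine how efficient such estimators can be. An estimator is called explicit if it is built from a fixed finite number of smooth operations, comparisons of durations, nested sample means and nonsingular finite-dimensional estimating equations. Suppose that $0<p<1$, that the covariates are bounded, and that the inspection time has a smooth positive density on a compact interval away from zero, plus an atom at its right end. We prove that an explicit estimator of the baseline cumulative hazard, of a survival probability or of the cure rate can be efficient only for a nowhere dense set of baseline hazards. The same holds for the vector of regression coefficients, except exactly when this vector is zero and the covariates are mean independent of the inspection time. The result is sharp: $k$ explicit corrections bring the variance within a factor $1+(1-p)^{2k+1}/p$ of the information bound. We also prove that Turnbull's model, without covariates and with overlapping smooth censoring densities, has no explicit consistent estimator. The obstruction in both models is that the Lie algebra $\fsl$ is not solvable.
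\end{abstract}

\section{Introduction}

In time-to-event analysis, a latent model for the censoring mechanism is often preferred because it leads to formulas rather than to algorithms. Here we study what this preference costs. The lifetime $T$ is seen through a duration $X$ and a label $A$ such that
\begin{equation}\label{data}
X=T\ \text{ if } A=0,\qquad X<T\ \text{ if } A=1,\qquad X\geq T\ \text{ if } A=2,
\end{equation}
and a vector of covariates $Z\in\bR^q$ may also be recorded.

Turnbull (1974) explained such data by a random window outside of which $T$ is censored. Patilea \& Rolin (2006) proposed instead a single inspection time, with a past event being dated with probability $p$. They obtained the law of $T$ as an explicit functional of the law of the data. Bordes, Pardo, Paroissin \& Patilea (2020) added a proportional hazards assumption and built explicit, asymptotically normal estimators of the regression coefficients, of the baseline cumulative hazard and of the cure rate. They did not study efficiency.

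For data of this kind, efficient estimators are usually computed numerically. See Gu \& Zhang (1993) and Kim \emph{et al.} (2010) for maximum likelihood under double censoring, and Kim (2003) for partly interval-censored data. Efficient influence functions are described by integral equations, as in Nan \emph{et al.} (2004) for Cox regression with missing data. Close to our setting, Li \& Li (2025) combine right-censored and current status samples and solve their equation numerically. It is often stated that no formula exists. For the inverse map of Turnbull's model, see Bordes \emph{et al.} (2020, section 1) and Musta \& Patilea (2026, section 2.1). We know of no proof of such a statement in a censoring model. The presence of an integral equation does not settle the matter. When $p=1$ the estimators of Cox and Breslow are explicit and efficient, and when $p=0$ the efficient score for the regression coefficients has a closed form (Huang, 1996).

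The aim of this paper is to settle it for $0<p<1$, under the regularity assumptions \textbf{A1}--\textbf{A3} below. We prove that, apart from a degenerate case which we identify, the efficient influence function has no closed form on any open set of baseline hazards. Closed forms may involve arbitrary smooth functions, nested integrals of any depth, and densities with their derivatives. It follows that every explicit estimator, and not only those proposed so far, is inefficient on a dense open set. On the other hand, explicit estimators come arbitrarily close to the bound. In Turnbull's model with overlapping censoring densities, they cannot even be consistent. The model of Patilea and Rolin thus lies strictly between right censoring and double censoring.

The principle that quadratures produce only solvable groups is classical. It underlies the theories of Liouville and Picard--Vessiot, and the topological Galois theory of Arnold and Khovanskii; see Khovanskii (2004). Related ideas appear for cascades of control systems in Krener (1977), and for nested counting quantifiers in Straubing \emph{et al.} (1995). The classical theorems concern one analytic equation and a prescribed list of admissible functions. An estimator, however, may use any smooth function, kernels in several observations, and constants that depend on the whole law. We handle this by requiring one formula to be valid for an open set of hazards, and treating the hazard as a control. We also use a holonomy argument in the manner of Ambrose \& Singer (1953).

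The model and its information bound are described in section \ref{sec:model}. Section \ref{sec:explicit} defines explicit estimators and constructs a sequence of them. The results are stated in section \ref{sec:results} and proved in the Appendix.

\section{The model and its information bound}\label{sec:model}

\subsection{The latent model}

Let $C$ be an inspection time and $\Delta$ a Bernoulli variable with parameter $p$. The observation is
$$
(X,A,Z)=\left\{
\begin{array}{ll}
(T,0,Z) & \text{if } T\leq C \text{ and } \Delta=1,\\
(C,1,Z) & \text{if } T>C,\\
(C,2,Z) & \text{if } T\leq C \text{ and } \Delta=0.
\end{array}\right.
$$
We write $F_T,S_T,F_C,S_C$ for the conditional distribution and survivor functions given $Z$, and $\mu$ for the law of $Z$. Fix $0<\tau_0<\tau<\infty$. For $m\geq0$, let $\cL_m$ be the set of positive $C^m$ functions on $[0,\tau]$, with the $C^m$ norm.

\begin{itemize}
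\item[\textbf{A1:}] $T$ and $C$ are independent given $Z$, $\Delta$ is independent of $(T,C,Z)$, and $0<p<1$. On $[0,\tau]$ we have $S_T(t|z)=\exp\{-\rho\Lambda(t)\}$, where $\rho=\exp(\beta^\top z)$, $\Lambda(t)=\int_0^t\lambda$ and $\lambda\in\cL_0$.
\item[\textbf{A2:}] $Z$ is bounded and has a positive definite variance. The case $q=0$, without covariates, is allowed.
\item[\textbf{A3:}] Given $Z=z$, the law of $C$ consists of an atom at $\tau$, with mass bounded away from zero, and of a positive density $g(t|z)$ on $[\tau_0,\tau]$. This density is $C^\infty$ in $t$, and each derivative, including that of order zero, is bounded in $(t,z)$.
\end{itemize}

In the lower bounds only $\lambda$ varies, and the law of the observation is denoted by $P_\lambda$ or $P$. The values of $p$ and $\beta$ and the law of $(C,Z)$ are arbitrary but fixed.

\subsection{The efficient influence function}

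We estimate $\chi(\beta,\Lambda(t_0))$, where $\chi\in C^\infty(\bR^{q+1})$ and $0<t_0\leq\tau$. Examples are a coordinate of $\beta$, $\Lambda(t_0)$ and $S_T(t_0|z)$. If no event occurs after $\tau$, then $S_T(\tau|z)$ is the cure rate. Let $v$ be the derivative of $\chi$ in its last argument, evaluated at $(\beta,\Lambda(t_0))$.

A direction $u=(b,h)\in\bR^q\times L^2[0,\tau]$ represents a change of $\beta$ by $\varepsilon b$ and of $\log\lambda$ by $\varepsilon h$. Let $\delta_k=\one(a=k)$ and
$$
W(t)=\int_{[0,t]}h\,d\Lambda,\qquad \Gamma_u(t,z)=\rho\{b^\top z\,\Lambda(t)+W(t)\}.
$$
The derivative of the target is $\dot\chi(u)=b^\top\partial_\beta\chi+vW(t_0)$, and the score is
$$
s_u(x,a,z)=\delta_0\{b^\top z+h(x)\}-\Big\{\delta_0+\delta_1-\delta_2\frac{S_T}{F_T}(x|z)\Big\}\Gamma_u(x,z).
$$
It is the conditional mean, given the observation, of the score under ordinary right censoring,
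$$
s_u^{\rm rc}=\one(T\leq C)\{b^\top Z+h(T)\}-\Gamma_u(T\wedge C,Z).
$$
The variance of the latter is
$$
\|u\|^2=\langle u,u\rangle=\bE\int_0^\tau (b^\top Z+h)^2\rho S_TS_C\,d\Lambda .
$$
By \textbf{A1}--\textbf{A3}, this norm is equivalent to the usual one on $\bR^q\times L^2$. Splitting the contribution of $\{A=1\}$ in the proportions $p$ and $1-p$ gives
\begin{equation}\label{info}
\langle\cI u,u'\rangle:=P(s_us_{u'})=p\langle u,u'\rangle+(1-p)\,\bE\int\Gamma_u\Gamma_{u'}\frac{S_T}{F_T}\,dF_C .
\end{equation}
With Jensen's inequality, this shows that $p\leq\cI\leq1$ as self-adjoint operators.

Let $u_0$ represent $\dot\chi$ for $\langle\cdot,\cdot\rangle$, and let $u^*=\cI^{-1}u_0$. The efficient influence function and the information bound are
$$
\psi^*_\lambda=s_{u^*},\qquad \sigma_*^2=\langle u_0,\cI^{-1}u_0\rangle\geq\|u_0\|^2 .
$$
They are the same whether or not $p$ and the law of $(C,Z)$ are known, because $s_u$ is centered for all values of these parameters. An estimator is \emph{efficient} at $\lambda$ if its error is $\bP_n\psi_\lambda^*+o_\bP(n^{-1/2})$, where $\bP_n$ is the empirical measure; see van der Vaart (1998, Lemma 25.23). The form \eqref{info} is coercive and, like $\dot\chi$, norm-continuous in $\lambda\in\cL_0$. Hence $u^*$ is continuous in $\lambda$.

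Write $u^*=(b,h)$ and
$$
M(t)=p\,\bE[\{b^\top Z+h(t)\}\rho S_T(t|Z)S_C(t|Z)].
$$
Testing $\cI u^*=u_0$ against the directions that leave $\beta$ unchanged gives, for a suitable version of $h$,
\begin{equation}\label{euler}
M(t)=v\one(t\leq t_0)-(1-p)\,\bE\int_{[t,\tau]}\rho\,\Gamma_{u^*}\frac{S_T}{F_T}\,dF_C,\qquad 0\leq t<\tau.
\end{equation}
For $\ell>0$, define
\begin{align*}
\alpha(t,\ell)&=\frac1{p\,\bE\{\rho e^{-\rho\ell}S_C(t|Z)\}},&
\gamma(t,\ell)&=\frac{\bE\{Z\rho e^{-\rho\ell}S_C(t|Z)\}}{\bE\{\rho e^{-\rho\ell}S_C(t|Z)\}},\\
\kappa(t,\ell)&=(1-p)\,\bE\frac{\rho^2g(t|Z)}{e^{\rho\ell}-1},&
\zeta(t,\ell)&=(1-p)\,\ell\,\bE\frac{Z\rho^2g(t|Z)}{e^{\rho\ell}-1}.
\end{align*}
Then $h=\alpha M-\gamma^\top b$, with the coefficients evaluated at $(t,\Lambda(t))$. On $(\tau_0,\tau)\setminus\{t_0\}$, the vector $Y=(W,M,b^\top)^\top$ therefore satisfies
\begin{equation}\label{system}
Y'(t)=\{N_0(t,\Lambda(t))+\lambda(t)N_1(t,\Lambda(t))\}\,Y(t),
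\end{equation}
where
\begin{equation}\label{matrices}
N_0=\begin{pmatrix}0&0&0\\ \kappa&0&\zeta^\top\\0&0&0\end{pmatrix},\qquad
N_1=\begin{pmatrix}0&\alpha&-\gamma^\top\\0&0&0\\0&0&0\end{pmatrix}.
\end{equation}
The entry $\alpha$ comes from the dated events and the entry $\kappa$ from the undated ones. When $p=1$ we have $N_0=0$ and the system is triangular.

\section{Explicit semiparametric estimation}\label{sec:explicit}

\subsection{Formulas and explicit estimators}

Let $\omega_i=(x_i,a_i,z_i)$ range over the compact set $[0,\tau]\times\{0,1,2\}\times\operatorname{supp}\mu$. Let $\vartheta$ be a Euclidean parameter and $Q$ a probability measure on this set. A \emph{formula} $f(\omega_1,\dots,\omega_k;\vartheta,Q)$ is an expression obtained by finitely many uses of the following rules.
\begin{itemize}
\item[\textbf{F1:}] The coordinates of $\omega_i$ and $\vartheta$ are formulas. So are $\one(x_i\leq x_j)$, $\one(x_i\leq s)$ and $\one(x_i\geq s)$, where $s$ is a fixed point, called a \emph{knot}.
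\item[\textbf{F2:}] Any $C^\infty$ function of finitely many formulas is a formula.
\item[\textbf{F3:}] If $f$ is a formula, so is $\int f\,Q(d\omega_i)$.
\end{itemize}

An estimator $\widehat\chi$ is \emph{explicit} on an open set $\cU$ of parameters if each point of $\cU$ has a neighborhood $\cV$ with the following property. There are a vector of formulas $\Psi(\vartheta,Q)$, of the same dimension as $\vartheta$, and a map $P\mapsto\vartheta_P$, continuous on $\cV$, such that for every $P$ in $\cV$:
\begin{itemize}
\item[\textbf{a})] $\Psi(\vartheta_P,P)=0$ and $\partial_\vartheta\Psi(\vartheta_P,P)$ is invertible;
\item[\textbf{b})] up to $o_\bP(n^{-1/2})$, $\widehat\chi$ is the first coordinate of some $\widehat\vartheta$ that converges to $\vartheta_P$ in probability and solves $\Psi(\widehat\vartheta,\bP_n)=0$ with probability tending to one.
\end{itemize}
A vector of estimators is explicit if its coordinates are. When $\cU\subset\cL_0$, the formulas may depend on the true $p$, $\beta$ and law of $(C,Z)$.

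The class is wide. Successive estimating equations can be stacked in $\Psi$. Divisions and logarithms are allowed away from their singularities, because the definition is local. A product-integral with jumps of order $1/n$ differs from an exponential by $O_\bP(1/n)$. The definition thus covers estimators of Kaplan--Meier, Cox and Breslow type, nested $V$-statistics with smooth or rank kernels, and any fixed number of iterations of an update given by formulas. It excludes tuning parameters or numbers of iterations that change with $n$, and comparisons of durations with estimated thresholds.

The estimators of Bordes \emph{et al.} (2020), based on a consistent root of their score, are explicit. Indeed, their criterion is a formula, and under \textbf{A3} its truncation at $\tau$ removes no observation. Its limit is then the expected log-likelihood along a smooth submodel indexed by $\beta$, so its Hessian at the true value is invertible by \eqref{info}.

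\subsection{Closed forms}

For influence functions we allow a larger class, which contains expressions that one would estimate by smoothing. Let $m\geq1$ and let $\cU\subset\cL_m$ be open. A \emph{closed form of order $m$} on $\cU$ is a function of $\lambda\in\cU$ and of finitely many variables $x_i,a_i,z_i$, built in finitely many steps from:
\begin{itemize}
\item the coordinates of the $\omega_i$ and the indicators in \textbf{F1};
\item the values $\Lambda(x_i),\Lambda'(x_i),\dots,\Lambda^{(m)}(x_i)$;
\item any numbers $c(\lambda)$ that are continuous on $\cU$ for the $C^{m-1}$ norm;
\item any bounded measurable functions of $(x_i,z_j)$, not depending on $\lambda$, that are $C^\infty$ in $x_i$ with bounded derivatives between finitely many knots.
\end{itemize}
The steps are composition with $C^\infty$ functions and integration of one variable. A variable $x_i$ is integrated against Lebesgue measure or a point mass at a knot, $a_i$ against counting measure, and $z_i$ against $\mu$.

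The numbers $c(\lambda)$ need not be computable in any sense. For instance, $\sigma_*^2$ is one of them.

\subsection{A sequence of explicit corrections}\label{sec:corr}

All the quantities in this subsection are functionals of a law $Q$. Following Bordes \emph{et al.} (2020), let $p=Q\delta_0/Q(\delta_0+\delta_2)$ and
$$
e^{(l)}(t)=Q\{(\delta_0+p\delta_1)\one(x\geq t)\rho z^{\otimes l}\},\qquad
\Lambda(dt)=\frac{Q(x\in dt,a=0)}{e^{(0)}(t)},
$$
where $z^{\otimes0}=1$, $z^{\otimes1}=z$ and $z^{\otimes2}=zz^\top$. Let $\beta$ solve
$$
Q[\delta_0\{z-e^{(1)}(x)/e^{(0)}(x)\}]=0,
$$
and let $S_T=1-F_T=\exp(-\rho\Lambda)$. At $Q=P$ we have $e^{(l)}(t)=p\,\bE\{Z^{\otimes l}\rho S_T(t|Z)S_C(t-|Z)\}$, and the true parameters are recovered.

At $Q=P$, a linear form $(\bar b,\bar h)\mapsto d^\top\bar b+\int\eta\bar h\,d\Lambda$ is represented for $\langle\cdot,\cdot\rangle$ by the direction $\mathrm{rep}(d,\eta)=(b,h)$, where
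$$
b=\Sigma^{-1}\Big(d-\int\eta\,\frac{e^{(1)}}{e^{(0)}}\,d\Lambda\Big),\qquad
h=\frac{p\eta-b^\top e^{(1)}}{e^{(0)}},
$$
and $\Sigma=p^{-1}\int\{e^{(2)}-(e^{(1)})^{\otimes2}/e^{(0)}\}\,d\Lambda$. Hence, with $\phi_u=\delta_2\rho\,\Gamma_uS_T/F_T^2$,
\begin{align*}
u_0&=\mathrm{rep}\big(\partial_\beta\chi,\ v\one(\cdot\leq t_0)\big),\\
\cI u&=pu+\mathrm{rep}\big(Q\{\phi_u\Lambda(x)z\},\ Q\{\phi_u\one(x\geq\cdot)\}\big).
\end{align*}
We take these identities as definitions for general $Q$. Finally, let
$$
\tilde s_u=p^{-1}\big[\delta_0\{b^\top z+h(x)\}-(\delta_0+p\delta_1)\Gamma_u(x,z)\big].
$$
Given a direction $\bar u$ defined by formulas, consider the functional
\begin{equation}\label{onestep}
\chi(\beta,\Lambda(t_0))+Q\bar\psi,\qquad\text{where}\quad \bar\psi=s_{\bar u}+\tilde s_{u_0-\cI\bar u}.
\end{equation}
The estimator $\widehat\chi_k$ is its value at $Q=\bP_n$ for $\bar u=\sum_{0\leq j<k}(1-\cI)^ju_0$. Inverting an information operator by such a series is a standard device (van der Laan \& Robins, 2003), and $1-\cI$ is the fraction of missing information of Dempster \emph{et al.} (1977).

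\section{Asymptotic results}\label{sec:results}

\begin{theor}[No closed form]\label{th:closed}
Assume \textbf{A1}--\textbf{A3}. Let $m\geq1$ and let $\cU\subset\cL_m$ be open and nonempty. Suppose that some closed form of order $m$ equals $\psi_\lambda^*$, $P_\lambda$-almost surely, for every $\lambda\in\cU$. Then, for every $\lambda\in\cU$, we have $v=0$, the component $h$ of $u^*=(b,h)$ is a constant $c$, and
\begin{equation}\label{balance}
\bE(b^\top Z+c\mid\beta^\top Z,\,C)=0 .
\end{equation}
\end{theor}

Thus a closed form exists only when the least favorable direction does not depend on time. The theorem applies to any estimator whose influence function has a closed form, whether or not it uses smoothing. For explicit estimators it yields our main result.

\begin{theor}[Generic inefficiency]\label{th:main}
Assume \textbf{A1}--\textbf{A3} and let $\cU\subset\cL_0$ be open. Consider an estimator, explicit on $\cU$, of one of the following:
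\begin{enumerate}
\item a target with $v\neq0$ on $\cU$, such as $\Lambda(t_0)$, $S_T(t_0|z)$ or the cure rate;
\item the vector $\beta$, when $q\geq1$ and at least one of the equalities $\beta=0$ and $\bE(Z|C)=\bE Z$ fails.
\end{enumerate}
Then the set of $\lambda\in\cU$ at which the estimator is efficient is closed in $\cU$ and nowhere dense.
\end{theor}

In particular, if such an estimator is regular, its asymptotic variance exceeds the bound on a dense open subset of $\cU$. In the second case this holds for at least one coordinate at each point of the subset. The next result shows that no positive gap is common to all explicit estimators, that the exception in the second case is real, and that ``nowhere dense'' cannot be replaced by ``empty''.

\begin{theor}[Sharpness]\label{th:sharp}
Assume \textbf{A1}--\textbf{A3}.
\begin{enumerate}
\item For each $k\geq0$, $\widehat\chi_k$ is explicit on $\cL_0$, regular and asymptotically normal. Its asymptotic variance satisfies
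$$
\sigma_*^2\leq\sigma_k^2\leq\sigma_*^2\Big\{1+\frac{(1-p)^{2k+1}}p\Big\}.
$$
\item There is an explicit regular estimator of $\beta$ that is efficient for all $\lambda$ whenever $\beta=0$ and $\bE(Z|C)=\bE Z$.
\item For any given law in the model with a $C^\infty$ baseline hazard, there is an explicit regular estimator of the target that is efficient at this law.
\end{enumerate}
\end{theor}

For instance, when $p\geq1/2$, the efficiency of $\widehat\chi_3$ is at least $64/65$, whatever the other parameters.

The second model of Bordes \emph{et al.} (2020), with left censoring and proportional reverse hazards, becomes the first one if all durations are replaced by their reciprocals and the labels $1$ and $2$ are exchanged. The three theorems apply to it whenever the transformed model satisfies \textbf{A1}--\textbf{A3}.

Let us now turn to Turnbull's model without covariates. Here $T$ has hazard $\lambda\in\cL_0$ and is independent of a pair $0\leq L\leq U\leq\tau$. One observes $(T,0)$ if $L<T\leq U$, $(U,1)$ if $T>U$, and $(L,2)$ if $T\leq L$. The law of the data depends only on $\lambda$ and on the distribution functions $G_L$ and $G_U$.

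\begin{itemize}
\item[\textbf{A4:}] Each of $G_L,G_U$ consists of finitely many atoms and a bounded density that is $C^\infty$ with bounded derivatives between finitely many knots. The densities $g_L,g_U$ and the function $K=G_L-G_U$ are smooth and positive on a compact interval $J_0\subset(0,\tau)$ with $t_0$ in its interior.
\end{itemize}

A neighborhood of such a point consists of small changes of $\lambda$ in $\cL_0$, together with changes of $G_L$ and $G_U$ by $C^\infty$ functions that are supported inside $J_0$ and small in $C^1$ norm.

\begin{theor}[No explicit inversion of Turnbull's model]\label{th:turnbull}
No estimator of $F_T(t_0)$ is both explicit and consistent on a neighborhood of a point satisfying \textbf{A4}.
\end{theor}

The model of section \ref{sec:model} with $q=0$ is the special case $L=(1-\Delta)C$, $U=C$, and it satisfies \textbf{A4} when $\tau_0<t_0<\tau$. Hence the inversion formula of Patilea and Rolin has no explicit extension to the nearby double censoring mechanisms.

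\section{Appendix}

\subsection{Notation and i.i.d. representation}

We write $\|Q-P\|$ for the total variation norm, and $\fsl$ for the Lie algebra of real $2\times2$ matrices with zero trace. Let $\ff$ be the free real Lie algebra on two generators. Its derived series is $\ff_0=\ff$, $\ff_{d+1}=[\ff_d,\ff_d]$, and each $\ff_d$ is an ideal. For $B\in\ff$ and a pair of linear operators $D=(D_0,D_1)$, the operator $B(D)$ is obtained by substituting $D_0,D_1$ for the generators.

\begin{lem}\label{lem:iid}
Suppose that under $P$ the law of $X$ consists of a bounded density and finitely many atoms. For each formula $f$ there is a formula $\dot f$, not depending on $P$ and with one more variable $\omega'$, such that, uniformly in the $\omega_i$ and in bounded $\vartheta$,
$$
f(\cdot\,;\vartheta,Q)-f(\cdot\,;\vartheta,P)-\int\dot f(\cdot\,,\omega';\vartheta,P)\,(Q-P)(d\omega')
$$
is $O(\|Q-P\|^2)$ for all $Q$, and is $O_\bP(1/n)$ for $Q=\bP_n$.
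\end{lem}

\begin{proof}
Set $\dot f=0$ in \textbf{F1} and use the chain rule in \textbf{F2}. For $\int fQ(d\omega_i)$, take $f|_{\omega_i=\omega'}+\int\dot fQ(d\omega_i)$. All formulas are bounded. In \textbf{F2} the new remainder is quadratic in the increments of the arguments. In \textbf{F3} it is $(Q-P)\otimes(Q-P)\dot f$. The first bound follows by induction. So does the second, once we know that, for every formula evaluated at $P$ and uniformly in the variables that are not integrated,
\begin{equation}\label{vproc}
(\bP_n-P)f=O_\bP(n^{-1/2}),\qquad(\bP_n-P)\otimes(\bP_n-P)f=O_\bP(n^{-1}).
\end{equation}

Count the atoms among the knots. Call a \emph{cell} a maximal set on which the $a_i$ and all the indicators of \textbf{F1} with these knots are constant. By induction, $f(\cdot\,;\cdot,P)$ is Lipschitz on each cell. Indeed, take two points of one cell and append the same integration variable to both. They remain in a common cell, except on an event whose probability is at most a constant times their distance.

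Thus $f$ is a finite sum of products of indicators of cells and Lipschitz functions. The classes in \eqref{vproc} are therefore bounded and Euclidean (Pakes \& Pollard, 1989, Lemmas 2.12--2.14). So are their Hoeffding projections, which are again formulas. A bounded Euclidean class of degenerate kernels of order $k$ has a $U$-process that is uniformly $O_\bP(n^{-k/2})$ (Sherman, 1994, Corollary 4). The diagonal terms are $O(1/n)$, and \eqref{vproc} follows.
\end{proof}

The derivatives of a formula in $\vartheta$ are formulas. A Taylor expansion of $\Psi$ therefore shows that an explicit estimator satisfies
\begin{equation}\label{infl}
\widehat\chi=\vartheta_{P,1}+\bP_n\psi+o_\bP(n^{-1/2}),\qquad
\psi=-\big[(\partial_\vartheta\Psi)^{-1}(\dot\Psi-P\dot\Psi)\big]_1,
\end{equation}
where the right side is evaluated at $(\vartheta_P,P)$. Likewise, if $\|Q_\varepsilon-P\|=O(\varepsilon)$, $\Psi(\vartheta_\varepsilon,Q_\varepsilon)=0$ and $\vartheta_\varepsilon\to\vartheta_P$, then
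\begin{equation}\label{gateaux}
\vartheta_{\varepsilon,1}-\vartheta_{P,1}=(Q_\varepsilon-P)\psi+o(\varepsilon).
\end{equation}
In both models the density of $P_\lambda$, including its atoms, is a closed form of order one. Moreover, $\vartheta_{P_\lambda}$ and the inverse Jacobian are continuous on $\cV\subset\cL_0$. Hence \emph{$\psi$ is a closed form of order one on $\cV\cap\cL_1$.}

\subsection{Closed forms are solvable}

Fix $m\geq1$, a nonempty open set $\cU\subset\cL_m$ and a nondegenerate compact interval $J\subset(0,\tau)$. Consider functions $f(t,y;\lambda)$, where $t\in J^k$, $\lambda\in\cU$, and $y$ is an auxiliary variable. Call $f$ \emph{stable} if:
\begin{itemize}
\item for each $\lambda$, it is bounded, continuous in $t$ and measurable in $y$;
\item the map $\lambda\mapsto f(\cdot,\cdot\,;\lambda)$ is continuous from the $C^{m-1}$ norm to the supremum norm.
\end{itemize}

If $f_0,f_1$ are stable and $f_0+\lambda^{(m)}(t_i)f_1$ vanishes identically, then $f_0=f_1=0$. To see this, take $\varphi\in C_c^\infty(\bR)$ with $\varphi^{(m)}(0)=1$, and consider
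\begin{equation}\label{bump}
\lambda_\varepsilon=\lambda+\eta\,\varepsilon^m\varphi\{(\cdot-t_i)/\varepsilon\},\qquad0<\varepsilon\leq1 .
\end{equation}
For small $\eta\neq0$ these functions belong to $\cU$. They tend to $\lambda$ in $C^{m-1}$ as $\varepsilon\to0$, while $\lambda_\varepsilon^{(m)}(t_i)=\lambda^{(m)}(t_i)+\eta$. In the limit we get $\eta f_1=0$.

Let $\cA^0$ be the set of stable functions. Let $\cA^{j+1}$ be the set of stable $f$ such that, for each $i$,
$$
\partial f/\partial t_i=D_0^if+\lambda^{(m)}(t_i)\,D_1^if\qquad\text{for some }D_0^if,\ D_1^if\in\cA^j .
$$
By the preceding paragraph $D_0^if$ and $D_1^if$ are unique. They define linear operators on $\cA=\bigcap_j\cA^j$.

For $i\neq j$, the operators $D^i_\nu$ and $D^j_{\nu'}$ commute. Indeed, the equality of mixed partial derivatives gives
$$
\sum_{\nu,\nu'\in\{0,1\}}\lambda^{(m)}(t_i)^\nu\,\lambda^{(m)}(t_j)^{\nu'}\,[D_\nu^i,D_{\nu'}^j]f=0.
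$$
Two perturbations \eqref{bump} with independent heights show that each commutator vanishes when $t_i\neq t_j$. By continuity it vanishes everywhere.

Define
$$
\cS_d=\{f\in\cA:\ B(D^i)f=0\text{ for all }i\text{ and all }B\in\ff_d\},\qquad\cS=\bigcup_{d\geq0}\cS_d .
$$
Each $\cS_d$ is invariant under all the $D^i_\nu$, by the commutation property and because $\ff_d$ is an ideal.

Let $\xi(t)=(t,\Lambda(t),\dots,\Lambda^{(m)}(t))$, with coordinates $(t,\ell_0,\dots,\ell_m)$. For smooth $\varphi$ we have $D_\nu\{\varphi(\xi)\}=(V_\nu\varphi)(\xi)$, where
$$
V_0=\partial_t+\sum_{j<m}\ell_{j+1}\partial_{\ell_j},\qquad V_1=\partial_{\ell_m}.
$$
All brackets of these vector fields have constant coefficients, and hence commute. It follows that $\varphi(\xi)\in\cS_2$.

\begin{lem}\label{lem:solv}
The class $\cS$ is closed under smooth composition, under integration in $y$ against a fixed finite measure, and under integration of a time variable between limits that are other time variables or endpoints of $J$. If $f(x,a,z;\lambda)$ is a closed form of order $m$ with no knot in $J$, then its restriction to $x\in J$ belongs to $\cS$.
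\end{lem}

\begin{proof}
For a function $f$ of $k+1$ time variables, let
$$
\mathsf If=\int_{\min J}^{t_1}f(t_1,\dots,t_k,s)\,ds,\qquad\mathsf Tf=f(t_1,\dots,t_k,t_1).
$$
These operations, and those in the statement, preserve stability. In a composition it is enough that the outer function be smooth on an open set containing, for each $\lambda$, the closure of the range of its arguments.

The operators $D^i_\nu$ obey the chain rule. They commute with integration in $y$, with integration of another time variable over $J$, and, if $i\neq1$, with $\mathsf I$ and $\mathsf T$. Moreover,
\begin{equation}\label{leibniz}
D_\nu^1(\mathsf If+\mathsf T\tilde f)=\mathsf I(D_\nu^1f)+\mathsf T\{\one(\nu=0)f+(D_\nu^1+D_\nu^{k+1})\tilde f\}.
\end{equation}
By induction on $j$, all these operations preserve $\cA^j$, and hence $\cA$.

A commutator of operators that obey the chain rule also obeys it. So smooth composition preserves $\cS_d$, as do the integrations with fixed limits. We claim that $\mathsf I\cS_d\subset\cS_{d+1}$. Only the variable $t_1$ needs attention. By \eqref{leibniz}, the action of $D^1_\nu$ on $\mathsf If+\mathsf T\tilde f$ is induced by the action of
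$$
\mathbf D_\nu=\begin{pmatrix}D_\nu^1&0\\ \one(\nu=0)&D_\nu^1+D_\nu^{k+1}\end{pmatrix}
$$
on pairs $(f,\tilde f)\in\cS_d\times\cS_d$. The diagonal entries of $B(\mathbf D)$ are $B(D^1)$ and $B(D^1)+B(D^{k+1})$. They vanish for $B\in\ff_d$, so $B(\mathbf D)$ is then strictly lower triangular. The product of two such matrices is zero. Hence $B(\mathbf D)=0$ for $B\in\ff_{d+1}$, which proves the claim. Every time integral in the statement is a combination of integrals of type $\mathsf I$ and integrals over $J$.

For the last assertion we prove more, by induction on the construction of a closed form. Choose some of its time variables, in a given order, and call them $t_1,\dots,t_k$. Restrict the others to $[0,\tau]\setminus J$ and collect them, with all the $a_i$ and $z_i$, in $y$. We claim that on $\{t\in J^k:t_1<\dots<t_k\}$ the closed form agrees with an element of $\cS$.

This holds for the starting functions. The indicators depend only on $y$ on this set, stable functions that are constant in $t$ belong to $\cS_0$, and the other starting functions belong to $\cS_2$. The property is preserved by composition, and by integration of an $a_i$, a $z_i$, or an $x_i$ outside $J$. To integrate an $x_i$ over $J$, split $J$ at $t_1,\dots,t_k$. On each piece the order of the variables is fixed, so the induction hypothesis and the first assertion apply.
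\end{proof}

\subsection{Solvable solutions of the linear system}

In the next lemma, $\alpha>0$, $\kappa>0$, $\gamma$ and $\zeta$ are arbitrary smooth functions on $J\times(0,\infty)$, and $N_0,N_1$ are given by \eqref{matrices}.

\begin{lem}\label{lem:rigid}
Suppose that the equations
\begin{equation}\label{riccati}
\partial_\ell r=\alpha,\qquad\partial_tr=-\kappa r^2
\end{equation}
have no smooth complex solution on any open rectangle. Let $Y(t;\lambda)$ have its coordinates in $\cS$ and satisfy \eqref{system} on $J$ for all $\lambda\in\cU$. Then, for a dense set of $(t,\lambda)\in J\times\cU$, the vector $Y(t;\lambda)$ is the value at $(t,\Lambda(t))$ of a smooth local solution of
\begin{equation}\label{flat}
\partial_t\mathbf y=N_0\mathbf y,\qquad\partial_\ell\mathbf y=N_1\mathbf y .
\end{equation}
If $q=0$, then $Y$ vanishes identically.
\end{lem}

\begin{proof}
\emph{Step 1: algebraic constraints on $Y$.} Consider the space $\mathbb J=J\times(0,\infty)\times\bR^m$ of values of $\xi$. For a vector field $V$ on $\mathbb J$, with components $V^t$ and $V^{\ell_0}$ in the first two coordinates, let
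$$
N(V)=V^tN_0(t,\ell_0)+V^{\ell_0}N_1(t,\ell_0).
$$
For smooth row vectors $\varphi$, let $\nabla_V\varphi=V\varphi+\varphi N(V)$, and write $\nabla=(\nabla_{V_0},\nabla_{V_1})$. The right side of \eqref{system} is stable, so $D_\nu Y=N(V_\nu)(\xi)Y$ for $\nu=0,1$. Consequently,
\begin{equation}\label{intertwine}
B(D)\{\varphi(\xi)Y\}=\{B(\nabla)\varphi\}(\xi)\,Y,\qquad B\in\ff.
\end{equation}
The commutator of $\varphi\mapsto V\varphi+\varphi R$ and $\varphi\mapsto\tilde V\varphi+\varphi\tilde R$ is
\begin{equation}\label{comm}
\varphi\mapsto[V,\tilde V]\varphi+\varphi\,(V\tilde R-\tilde VR+\tilde RR-R\tilde R).
\end{equation}
Hence $B(\nabla)\varphi=B(V_0,V_1)\varphi+\varphi R_B$ for a smooth matrix function $R_B$. Its last $q$ rows vanish, and its upper left $2\times2$ block $R_B^\circ$ belongs to $\fsl$.

By \eqref{comm}, $[\nabla_{\partial_{\ell_j}},\nabla_{V_0}]=\nabla_{\partial_{\ell_{j-1}}}$ for $1\leq j\leq m$. So $\nabla_V$ is of the form $B(\nabla)$ for each field $V$ of the frame $V_0,\partial_{\ell_0},\dots,\partial_{\ell_m}$. Furthermore, $[\nabla_{\partial_{\ell_0}},\nabla_{V_0}]$ is right multiplication by
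\begin{equation}\label{curv}
\partial_\ell N_0-\partial_tN_1+N_0N_1-N_1N_0,
\end{equation}
whose $(1,1)$ entry is $-\alpha\kappa\neq0$.

Let $\fn_0=\{B:B(V_0,V_1)=0\}$ and $\fn_{d+1}=[\fn_d,\fn_d]$. These are ideals of $\ff$, and $\fn_d\subset\ff_d$. For $\xi\in\mathbb J$, let $\fg_d(\xi)=\{R_B(\xi):B\in\fn_d\}$, and let $\fg_d^\circ(\xi)$ be the set of its upper left blocks. By \eqref{comm}, these are Lie algebras and $\fg^\circ_{d+1}=[\fg^\circ_d,\fg^\circ_d]$. By \eqref{curv}, $\fg_0^\circ\neq0$.

Fix $d$ such that the coordinates of $Y$ belong to $\cS_d$. Let $\mathcal K(\xi)$ be the common kernel of the matrices in $\fg_d(\xi)$. Taking $\varphi$ constant in \eqref{intertwine} gives
\begin{equation}\label{kernel}
Y(t;\lambda)\in\mathcal K(\xi(t)).
\end{equation}

\emph{Step 2: transport.} The dimensions of $\fg_d$ and $\fg_0^\circ$ are bounded and lower semicontinuous. They are therefore locally constant on a dense open subset $\mathbb O$ of the interior of $\mathbb J$. Along a path $\xi_s$ in $\mathbb O$, define the transport matrix by $\Pi_s'=N(\xi_s')\Pi_s$, with $\Pi_0$ the identity. We claim that
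\begin{equation}\label{conj}
\fg_d(\xi_s)=\Pi_s\,\fg_d(\xi_0)\,\Pi_s^{-1},\qquad
\fg_0^\circ(\xi_s)=\Pi_s^\circ\,\fg_0^\circ(\xi_0)\,(\Pi_s^\circ)^{-1}.
\end{equation}
Let $B\in\fn_d$. Since $\fn_d$ is an ideal, \eqref{comm} shows that
$$
VR_B+R_BN(V)-N(V)R_B\in\fg_d
$$
for each $V$ in the frame, and hence for every $V$. Choose $R_{B_1},R_{B_2},\dots$ that form a local basis of $\fg_d$. The derivative of each $\Pi_s^{-1}R_{B_i}(\xi_s)\Pi_s$ is then a linear combination of these same matrices, with continuous scalar coefficients. Their span is thus constant. The argument for $\fg_0^\circ$ is identical.

\emph{Step 3: $\fg_0^\circ=\fsl$ on $\mathbb O$.} Otherwise $\fg_0^\circ$ has constant dimension one or two near some point of $\mathbb O$. A two-dimensional subalgebra of $\fsl$ is not abelian. So either $\fg_0^\circ$ or its derived algebra is spanned by a single nonzero matrix of zero trace. Such a matrix has one or two complex eigenlines, and by \eqref{conj} transport maps eigenlines to eigenlines.

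Fix $\ell_1,\dots,\ell_m$ and transport one eigenline along paths in a small rectangle of the $(t,\ell_0)$ plane. The result depends continuously on the path and has at most two possible values at each endpoint. As the rectangle is convex, the result depends only on the endpoint. We obtain a smooth field of complex lines that is invariant under transport. It is not identically the line through $(1,0)^\top$, because $\kappa>0$. On a smaller rectangle it is therefore spanned by some $(r,1)^\top$. Its invariance is exactly \eqref{riccati}, a contradiction.

\emph{Step 4: conclusion.} Since $[\fsl,\fsl]=\fsl$, we have $\fg_d^\circ=\fsl$ on $\mathbb O$. Thus a vector of $\mathcal K(\xi)$ is determined by its last $q$ coordinates. Transport preserves these coordinates, and it preserves $\mathcal K$ by \eqref{conj}. The transport of a vector of $\mathcal K$ is therefore independent of the path, and defines a local solution of \eqref{flat}. By \eqref{kernel}, this applies to $Y(t;\lambda)$ whenever $\xi(t)\in\mathbb O$.

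Such pairs $(t,\lambda)$ are dense. Indeed, one may add to $\Lambda$ a small polynomial of degree at most $m$, multiplied by a cutoff equal to one near $J$ and to zero near the origin. This shows that the image under $(t,\lambda)\mapsto\xi(t)$ of any nonempty open set has an interior point. Finally, if $q=0$ then $\mathcal K=\{0\}$ on $\mathbb O$, and $Y=0$ everywhere by continuity.
\end{proof}

\subsection{Proof of Theorem \ref{th:closed}}

We now return to the coefficients of section \ref{sec:model}.

\begin{lem}\label{lem:cox}
Assume \textbf{A1}--\textbf{A3} and consider an open rectangle in $(\tau_0,\tau)\times(0,\infty)$.
\begin{enumerate}
\item The equations \eqref{riccati} have no smooth complex solution on it.
\item Every smooth solution of \eqref{flat} on it has the form $(c\ell,0,b^\top)^\top$, where $b$ and $c$ are constant and $\bE\{(b^\top Z+c)S_C(t|Z)\mid\rho\}=0$ for the values of $t$ in the rectangle.
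\end{enumerate}
\end{lem}

\begin{proof}
For fixed $t$, the functions $\alpha$, $\partial_t\alpha$ and $\gamma$ are real analytic in $\ell\in\bR$, while $\kappa$ and $\zeta$ are real analytic in $\ell>0$. Also, $\partial_t\alpha>0$, and $\kappa\to\infty$ as $\ell\downarrow0$.

1. The first equation gives $r=r_0(t)+\int_0^\ell\alpha(t,s)\,ds$. The second becomes
$$
r_0'(t)+\int_0^\ell\partial_t\alpha(t,s)\,ds=-\kappa(t,\ell)\Big\{r_0(t)+\int_0^\ell\alpha(t,s)\,ds\Big\}^2 .
$$
By analyticity this holds for all $\ell>0$. Letting $\ell\downarrow0$ forces $r_0(t)=0$ for every $t$. The left side is then positive and the right side negative.

2. Write the solution as $(W,M,b^\top)^\top$. The equations say that $b$ is constant, that $W=W(\ell)$ and $M=M(t)$, and that
\begin{align}
M(t)&=p\,\bE[\rho e^{-\rho\ell}S_C(t|Z)\{b^\top Z+W'(\ell)\}],\label{e1}\\
M'(t)&=(1-p)\,\bE\Big[\frac{\rho^2g(t|Z)}{e^{\rho\ell}-1}\{b^\top Z\,\ell+W(\ell)\}\Big].\label{e2}
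\end{align}
Equation \eqref{e1}, at one value of $t$, extends $W$ analytically to $\bR$. Both equations then hold for all $\ell>0$.

Let $\theta=\bE[\rho g(t|Z)\{b^\top Z+W'(0)\}]$. Letting $\ell\downarrow0$ in \eqref{e2} gives $W(0)=0$ and $M'=(1-p)\theta$. Differentiating \eqref{e1} in $t$ and letting $\ell\downarrow0$ gives $M'=-p\theta$. Hence $M'=0$.

Fix $t$ and let $\varphi(\ell)=\bE\{\rho g(t|Z)e^{-\rho\ell}\}$. The derivative of \eqref{e1} in $t$ now reads
$$
\bE\{b^\top Z\rho g(t|Z)e^{-\rho\ell}\}=-W'(\ell)\varphi(\ell).
$$
In particular, $W'$ is bounded on $(0,\infty)$. Expanding $(e^{\rho\ell}-1)^{-1}$ as a geometric series in \eqref{e2} gives
$$
\sum_{j\geq1}\{\ell\,(W'\varphi)'(j\ell)-W(\ell)\varphi'(j\ell)\}=0.
$$
With $w(\ell)=W(\ell)/\ell$, this can be written
$$
\frac d{d\ell}\Big\{\ell^2\sum_{j\geq1}w'(j\ell)\varphi(j\ell)\Big\}=-\ell\sum_{j\geq2}\{w(j\ell)-w(\ell)\}\varphi'(j\ell).
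$$
The function $w'=(W'-w)/\ell$ is bounded on $[1,\infty)$, and $\varphi$ decays exponentially. We may thus integrate over $(\ell,\infty)$:
\begin{equation}\label{volterra}
\ell^2\sum_{j\geq1}w'(j\ell)\varphi(j\ell)=\int_\ell^\infty s\sum_{j\geq2}\{w(js)-w(s)\}\varphi'(js)\,ds .
\end{equation}

Let $0<\rho_-\leq\rho\leq\rho_+$ and $\epsilon(x)=\sup_{s\geq x}|w'(s)|$. We have $|\varphi'|\leq\rho_+\varphi$, and $\varphi(js)\leq e^{-\rho_-(j-1)s}\varphi(\ell)$ for $s\geq\ell$. Isolating the term $j=1$ in \eqref{volterra} and taking the supremum over $\ell\geq x\geq1$, we obtain
$$
\epsilon(x)\leq\epsilon(x)\Big\{\sum_{j\geq1}e^{-\rho_-jx}+\rho_+\int_x^\infty s^2\sum_{j\geq1}je^{-\rho_-js}\,ds\Big\}.
$$
The factor in braces tends to zero as $x\to\infty$. Hence $w'$ vanishes on a half-line, and by analyticity $w$ is a constant $c$.

Finally, \eqref{e1} becomes $M(t)=p\,\bE\{\rho e^{-\rho\ell}S_C(t|Z)(b^\top Z+c)\}$ for all $\ell>0$. Letting $\ell\to\infty$ gives $M=0$. The uniqueness of Laplace transforms gives the conditional identity.
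\end{proof}

To prove the theorem, let $\psi$ be the closed form, count $t_0$ among its knots, and let $J\subset(\tau_0,\tau)$ be a compact interval without knots. The law $P_\lambda$ has a positive density on $J\times\{1\}\times\operatorname{supp}\mu$. So, for almost all $(t,z)$,
$$
-\rho^{-1}\psi(t,1,z;\lambda)=b^\top z\,\Lambda(t)+W(t).
$$
Multiply by $(z^\top,1)^\top$ and integrate against $\mu$. By \textbf{A2}, Lemma \ref{lem:solv} and continuity in $t$, the functions $b\Lambda(t)$ and $W(t)$ belong to $\cS$. Hence so does $b$.

Since $u^*$ is continuous in $\lambda\in\cL_0$, equation \eqref{euler} shows that $M$ is stable. Then $h=\alpha M-\gamma^\top b$ and $W'=\lambda h$ are stable, so $\lambda h=D_0W\in\cS$. It follows that $h$ and $M$ belong to $\cS$.

Lemmas \ref{lem:rigid} and \ref{lem:cox} now give, for a dense set of $(t,\lambda)\in J\times\cU$,
\begin{equation}\label{two}
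M(t)=0,\qquad\bE[\{b^\top Z\,\Lambda(t)+W(t)\}S_C(t|Z)\mid\rho]=0.
\end{equation}
By continuity, and since $J$ is arbitrary, \eqref{two} holds for all $\lambda\in\cU$ and all $t\in(\tau_0,\tau)$ other than the knots.

Fix $\lambda$. Multiply the second identity by $\rho S_T(t|Z)$, take expectations, and compare with the first. This gives $h=W/\Lambda$, so $(W/\Lambda)'=0$ and $W=c\Lambda$ on $[\tau_0,\tau]$ for a constant $c$. Recall that $S_C(\cdot|z)$ is continuous on $[0,\tau)$, equal to one on $[0,\tau_0]$, and zero from $\tau$ on. Hence $\bE\{(b^\top Z+c)S_C(t|Z)\mid\rho\}=0$ for all $t$, which is \eqref{balance}.

On $[\tau_0,\tau]$ we have $\Gamma_{u^*}=\rho\Lambda\,(b^\top z+c)$. By \eqref{balance}, the expectation in \eqref{euler} vanishes, and $-\gamma^\top b=c$ on $[0,\tau)$. Therefore
$$
h(t)=c+v\,\alpha(t,\Lambda(t))\one(t\leq t_0),\qquad0\leq t<\tau.
$$
Integrating against $d\Lambda$ and using $W(\tau)=c\Lambda(\tau)$ gives $v=0$, and then $h=c$. \qed

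\subsection{Proof of Theorem \ref{th:main}}

By \eqref{infl}, an explicit estimator is efficient at $\lambda$ if and only if $\vartheta_{P_\lambda,1}$ equals the target and $\psi=\psi_\lambda^*$ almost surely. The laws $P_\lambda$ are mutually equivalent. Both sides of both equalities are continuous in $\lambda\in\cL_0$, in $L^2$ for the second one. So the set where efficiency holds is closed in $\cU$.

Suppose that it has an interior point. Then $\psi_\lambda^*$ agrees with a closed form of order one on a nonempty open subset of $\cL_1$. Theorem \ref{th:closed} gives $v=0$ there, which settles the first case.

In the second case, apply Theorem \ref{th:closed} to the targets $d^\top\beta$, $d\in\bR^q$, and fix $\lambda$ in this subset. The map from $d$ to the component $b$ of $u^*$ is linear. It is bijective, because $d^\top b=P s_{u^*}^2>0$ for $d\neq0$. Thus every $b\in\bR^q$ satisfies \eqref{balance} for some $c$. Taking $b=\beta$ shows that $\beta^\top Z$ is constant, so $\beta=0$ by \textbf{A2}. Then \eqref{balance}, for all $b$, gives $\bE(Z|C)=\bE Z$. This is the excluded case. \qed

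\subsection{Proof of Theorem \ref{th:sharp}}

Consider \eqref{onestep} for a general $\bar u$. The equation for $\beta$ is the score equation of a concave criterion, and at $P$ its Jacobian is $-p\Sigma$, which is invertible. So its root is consistent. The quantities $p$, $e^{(0)}(t)$ for $t\leq\tau$, $\det\Sigma$, and $F_T(x|z)$ for $x\geq\tau_0$ are locally bounded away from zero. The divisions may therefore be replaced by smooth functions. The estimator is explicit, with $\vartheta$ made of the value of \eqref{onestep}, $p$ and $\beta$, and with a block triangular Jacobian.

\emph{Variance of $\bar\psi$.} The function $\tilde s_u$ is the conditional mean of $\Delta s_u^{\rm rc}/p$ given the observation. Also, $s_{u'}=s_{u'}^{\rm rc}$ on $\{\Delta=1\}$. Hence
$$
P\tilde s_u=0,\qquad P\tilde s_u^2\leq\|u\|^2/p,\qquad P(\tilde s_us_{u'})=\langle u,u'\rangle .
$$
It follows that $P\bar\psi=0$ and $P(\bar\psi s_{u'})=\dot\chi(u')$ for all $u'$. Let $\tilde u=u_0-\cI\bar u$. The difference $\bar\psi-\psi^*_\lambda=\tilde s_{\tilde u}-s_{\cI^{-1}\tilde u}$ is orthogonal to all the $s_{u'}$, so
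\begin{equation}\label{excess}
P\bar\psi^2-\sigma_*^2=P\tilde s_{\tilde u}^2-\langle\tilde u,\cI^{-1}\tilde u\rangle\leq\frac{1-p}p\,\|\tilde u\|^2 .
\end{equation}

\emph{Influence function.} By \eqref{gateaux}, it can be identified along $Q_\varepsilon=(1+\varepsilon s)P$, with $s$ bounded and centered. At $Q_\varepsilon$, the functional $\Lambda$ has a bounded density. This density, $\beta$, $p$ and the directions are differentiable in $\varepsilon$, uniformly in time. Let $u'$ be the derivative of $(\beta,\log\lambda)$ at $\varepsilon=0$. The derivative of $p$ is
$$
\dot p=P(ss_p)/Ps_p^2,\qquad\text{where}\quad s_p=\delta_0/p-\delta_2/(1-p)
$$
is the score for $p$.

The function $\bar\psi$ computed at $Q_\varepsilon$ is centered under the model law whose parameters $p,\beta,\Lambda$ are those computed at $Q_\varepsilon$. This is true whatever the directions and the law of $(C,Z)$. Differentiating this identity gives
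$$
P\partial_\varepsilon\bar\psi=-P\{\bar\psi(s_{u'}+\dot ps_p)\}=-\dot\chi(u')-\dot p\,P(\bar\psi s_p).
$$
The derivative of \eqref{onestep} is thus $P(\bar\psi s)-\dot p\,P(\bar\psi s_p)$. In other words, the influence function is $\bar\psi$ minus its orthogonal projection on $s_p$, and its variance is at most $P\bar\psi^2$.

The score $s_p$ is orthogonal to all the $s_{u'}$. Both $\bar\psi$ and $s_p$ are orthogonal to the scores for the law of $(C,Z)$, because they are centered under every such law. So the influence function is a gradient of the target in the full model. Its variance is at least $\sigma_*^2$, and the estimator is regular by Le Cam's third lemma.

\emph{The three choices of $\bar u$.} For $\widehat\chi_k$ we have $\tilde u=(1-\cI)^ku_0$. Thus $\|\tilde u\|\leq(1-p)^k\sigma_*$, and \eqref{excess} proves the first assertion.

For the second, let $u_b=(b,-b^\top\bE Z)$, whose second component is a constant function. Let $I_*$ be the positive definite matrix of the form $b\mapsto Ps_{u_b}^2$. To estimate $d^\top\beta$, take $\bar u=u_b$ with $b=I_*^{-1}d$, everything being computed at $Q$. If $\beta=0$ and $\bE(Z|C)=\bE Z$, then \eqref{info} shows that $s_{u_b}$ is orthogonal to all the $s_{(0,h)}$. Hence $\bar u=u^*$ and $\tilde u=0$.

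For the third, take for $\bar u$ the fixed direction $u^*$ of the given law. By \eqref{euler} and \eqref{system}, its component $h$ is smooth up to the endpoints of the intervals delimited by $0,\tau_0,t_0,\tau$. It is therefore a formula, and $\tilde u=0$ at this law. \qed

\subsection{Proof of Theorem \ref{th:turnbull}}

Write $F=F_T$ and $S=1-F$. Suppose that such an estimator exists. Then $\vartheta_{P,1}=F(t_0)$ throughout a neighborhood. Let $\psi_a(t)$ be its influence function \eqref{infl} at $(x,a)=(t,a)$, for the given $G_L,G_U$ and for any $\lambda$ near the given one.

On $J_0$, the sub-densities of $X$ for $A=0,1,2$ are $KF'$, $Sg_U$ and $Fg_L$. Perturb $G_L$, $G_U$ and $F$ in turn by $\varepsilon\eta$, where $\eta$ is smooth and supported inside $J_0$. By \eqref{gateaux}, in the sense of distributions on the interior of $J_0$,
$$
(\psi_2F)'=\psi_0F',\qquad(\psi_1S)'=-\psi_0F',\qquad(\psi_0K)'=\psi_2g_L-\psi_1g_U-\mathrm{Dir}_{t_0},
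$$
where $\mathrm{Dir}_{t_0}$ is the point mass at $t_0$. Thus $c=\psi_2F+\psi_1S$ is constant in $t$. Let
$$
W=(\psi_2-c)F=(c-\psi_1)S,\qquad M=(\psi_0-c)K.
$$
Then
\begin{equation}\label{tb}
W'=\lambda\,\frac SK\,M,\qquad M'=\Big(\frac{g_L}F+\frac{g_U}S\Big)W-\mathrm{Dir}_{t_0}.
\end{equation}

Let $J$ be a compact interval inside $J_0$ that avoids $t_0$ and the knots. By Lemma \ref{lem:solv} with $m=1$, the functions $W$ and $M$ belong to $\cS$. On $J$, \eqref{tb} is the system \eqref{system} with $q=0$ and
$$
\alpha=\frac{1-f}{K(t)},\qquad\kappa=\frac{g_L(t)}f+\frac{g_U(t)}{1-f},\qquad\text{where } f=1-e^{-\ell}.
$$
The first equation in \eqref{riccati} gives $r=\{f+r_0(t)\}/K(t)$, so $\partial_tr$ is affine in $f$. The rational function $\kappa r^2$ has a pole at $f=0$ unless $r_0=0$, and a pole at $f=1$ unless $r_0=-1$. It is therefore never affine, and \eqref{riccati} has no solution.

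By Lemma \ref{lem:rigid}, $W=M=0$ on every such $J$, for all $\lambda\in\cL_1$ in the neighborhood. So $W=M=0$ almost everywhere on $J_0$. This contradicts the point mass in \eqref{tb}. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Ambrose, W. \& Singer, I.M. (1953). A theorem on holonomy. \emph{Trans. Amer. Math. Soc.} 75, 428--443.
\item Bordes, L., Pardo, M.C., Paroissin, C. \& Patilea, V. (2020). Modified Cox regression with current status data. arXiv:2002.10412.
\item Dempster, A.P., Laird, N.M. \& Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B} 39, 1--38.
\item Gu, M.G. \& Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. \emph{Ann. Statist.} 21, 611--624.
\item Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.
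\item Khovanskii, A.G. (2004). On solvability and unsolvability of equations in explicit form. \emph{Russian Math. Surveys} 59, 661--736.
\item Kim, J.S. (2003). Maximum likelihood estimation for the proportional hazards model with partly interval-censored data. \emph{J. R. Stat. Soc. B} 65, 489--502.
\item Kim, Y., Kim, B. \& Jang, W. (2010). Asymptotic properties of the maximum likelihood estimator for the proportional hazards model with doubly censored data. \emph{J. Multivariate Anal.} 101, 1339--1351.
\item Krener, A.J. (1977). A decomposition theory for differentiable systems. \emph{SIAM J. Control Optim.} 15, 813--829.
\item Li, X. \& Li, S. (2025). Efficient inference for time-to-event outcomes by integrating right-censored and current status data. arXiv:2508.10357.
\item Musta, E. \& Patilea, V. (2026). Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.
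\item Nan, B., Emond, M.J. \& Wellner, J.A. (2004). Information bounds for Cox regression models with missing data. \emph{Ann. Statist.} 32, 723--753.
\item Pakes, A. \& Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.
\item Patilea, V. \& Rolin, J.-M. (2006). Product-limit estimators of the survival function for two modified forms of current-status data. \emph{Bernoulli} 12, 801--819.
\item Sherman, R.P. (1994). Maximal inequalities for degenerate $U$-processes with applications to optimization estimators. \emph{Ann. Statist.} 22, 439--459.
\item Straubing, H., Th\'erien, D. \& Thomas, W. (1995). Regular languages defined with generalized quantifiers. \emph{Inform. and Comput.} 118, 289--301.
\item Turnbull, B.W. (1974). Nonparametric estimation of a survivorship function with doubly censored data. \emph{J. Amer. Statist. Assoc.} 69, 169--173.
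\item van der Laan, M.J. \& Robins, J.M. (2003). \emph{Unified Methods for Censored Longitudinal Data and Causality.} Springer.
\item van der Vaart, A.W. (1998). \emph{Asymptotic Statistics.} Cambridge University Press.
\end{list}

\end{document}
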